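# A Short Proof of Minimaxity for Perron's Estimators of a 2 × 2 Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a $2\times2$ Wishart matrix with unknown parameter $\Sigma$. Perron (1990) gave conditions under which two families of orthogonally equivariant estimators of $\Sigma$ preserve the order of the eigenvalues and are minimax for the entropy loss. His theorems are proved here directly from the Wishart density, without Stein's unbiased estimator of the risk. One integration by parts shows that an estimator is minimax if a certain weighted mean of the sample eigenvalues does not increase when they are spread apart at a fixed product. For both families this property can be read off an algebraic identity.

Key words: minimax, entropy loss, orthogonally equivariant, monotonic, Wishart distribution.

## 1. Introduction.

This paper concerns the estimation of a positive definite matrix $\Sigma$ from $S\sim W_2(\Sigma,n)$, $n\ge2$, under the loss
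$$L(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-2 .$$
Put $N=n^2-1$. James and Stein (1961) showed that the minimax risk is
$$\rho=\log N-E\log\det(\Sigma^{-1}S)=\log N-E\log\chi^2_n-E\log\chi^2_{n-1}. \tag{1.1}$$

With probability one, $S=R\operatorname{diag}(\ell_1,\ell_2)R^t$ with $R$ orthogonal and $\ell_1>\ell_2>0$. Let $\mathcal W$ be the class of estimators
$$\hat\Sigma=R\operatorname{diag}(\varphi_1,\varphi_2)R^t,\qquad 
\varphi_1=\ell_1\Big(\frac{w}{n+1}+\frac{1-w}{n-1}\Big),\quad 
\varphi_2=\ell_2\Big(\frac{1-w}{n+1}+\frac{w}{n-1}\Big), \tag{1.2}$$
where the weight $w=w(\ell_1,\ell_2)\in[0,1]$ is measurable. Such an estimator is *monotonic* if $\varphi_1>\varphi_2$ whenever $\ell_1>\ell_2$. The weight $w=1$ gives a minimax estimator due to Stein (cf. Dey and Srinivasan 1985). The weight $w=\sqrt{\ell_1}/(\sqrt{\ell_1}+\sqrt{\ell_2})$ gives the one of Sharma and Krishnamoorthy (1983) and Takemura (1984).

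Perron (1990) introduced the subclasses
$$\mathcal C:\quad w=\frac{h(\ell_1)}{h(\ell_1)+h(\ell_2)},\qquad h:(0,\infty)\to(0,\infty), \tag{1.3}$$
$$\mathcal D:\quad w=\frac{1+h(\ell_2/\ell_1)}2,\qquad h:(0,1)\to(-1,1). \tag{1.4}$$
Working with differentiable $h$, he characterized the monotonic members of each class, gave a differential inequality sufficient for minimaxity, and solved that inequality with its logarithmic term removed. In particular, a member of $\mathcal C$ is monotonic and minimax if $h(x)/x^n$ is nonincreasing and $h(x)/\sqrt x$ is nondecreasing. For related minimax results see Perron (1992) and Sheena (2002).

Perron's proof of minimaxity quotes the unbiased estimator of the risk of Stein (1977; see also Haff 1979). That formula can be derived from the Stein–Haff identity by differentiating eigenvalues and eigenvectors, or by integrating by parts in the joint density of the eigenvalues (Sheena 1995). Chételat and Wells (2014, Section 6) discuss the regularity conditions involved.

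The idea of removing $\Sigma$ by an integration by parts is Stein's, and Sheena's derivation is the closest to the argument below. The simplification comes from the choice of variable: only the trace of $S$ moves, while its determinant and eigenvectors stay fixed. In this direction both the Jacobian and the power of $\det S$ in the density are constant, so only an exponential has to be differentiated. The result is a condition on the single quantity
$$m=(1-w)\ell_1+w\ell_2 .$$
For the two classical weights above, $m=\ell_2$ and $m=\sqrt{\ell_1\ell_2}$ respectively.

Section 2 proves the condition for all of $\mathcal W$, with no smoothness assumption. Sections 3 and 4 deduce Perron's Theorems 2.1–2.3 and 3.1–3.3, in that order. The only facts quoted are the Wishart density, its mean $n\Sigma$, and the value (1.1).

## 2. Properties of $\mathcal W$.

Set
$$a=\frac{\ell_1+\ell_2}2,\qquad g=\sqrt{\ell_1\ell_2},\qquad r=\frac{\ell_1-\ell_2}2=\sqrt{a^2-g^2},\qquad q=2w-1 .$$
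Then $m=a-qr$, $\varphi_1=\ell_1(n-q)/N$ and $\varphi_2=\ell_2(n+q)/N$. Hence
$$\varphi_1>\varphi_2\iff q<nr/a. \tag{2.1}$$
In matrix form,
$$S=aI+rJ,\qquad \hat\Sigma=\frac{nS-qSJ}{N},\qquad 
J=R\operatorname{diag}(1,-1)R^t=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$
We use $(a,g,\theta)$ as coordinates and write $\partial$ for the derivative in $a$ with $g$ and $\theta$ fixed. Since $\partial r=a/r$ and $J^2=I$,
$$r\,\partial S=rI+aJ=SJ,\qquad r\,\partial\ell_1=\ell_1,\qquad r\,\partial\ell_2=-\ell_2. \tag{2.2}$$
Finally, let
$$Q=\operatorname{tr}(\Sigma^{-1}S),\qquad c=\frac N2\log\Big(1+\frac{1-q^2}{N}\Big),$$
and note that $EQ=2n$ and $0\le c\le 1/2$.

**Lemma 2.1.** Given $(g,\theta)$, the density $f$ of $a$ is proportional to $e^{-Q/2}$ on $(g,\infty)$.

**Proof.** The Wishart density is proportional to $g^{n-3}e^{-Q/2}$. Polar coordinates, followed by the substitution $g^2=a^2-r^2$ at fixed $a$, give the volume element
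$$ds_{11}\,ds_{12}\,ds_{22}=2r\,dr\,d\theta\,da=2g\,dg\,d\theta\,da .$$
Thus $e^{-Q/2}$ is the only factor that depends on $a$. QED.

**Theorem 2.1.** If $m-\int_g^a c\,da$ is nonincreasing in $a$ for every fixed $g$, then $\hat\Sigma$ is minimax.

**Proof.** Let $u=qr=a-m$. By (2.2), $\hat\Sigma=(nS-u\,\partial S)/N$. Also $\det\hat\Sigma=(n^2-q^2)N^{-2}\det S=e^{2c/N}N^{-1}\det S$. Using $EQ=2n$ and (1.1), we obtain
$$EL(\Sigma,\hat\Sigma)-\rho=\frac1N\,E\big[\,2(1-c)-u\,\partial Q\,\big]. \tag{2.3}$$
The expectation is finite: the matrices $S\pm SJ$ are positive semidefinite, so $|u\,\partial Q|\le|\operatorname{tr}(\Sigma^{-1}SJ)|\le Q$.

Fix $(g,\theta)$. By hypothesis $u$ is nondecreasing in $a$, and its Stieltjes measure satisfies $du\ge(1-c)\,da$. Since $|u|\le r$ and $f$ is bounded and decays exponentially, $uf\to0$ both as $a\downarrow g$ and as $a\to\infty$. Lemma 2.1 gives $f\,\partial Q=-2\,\partial f$, so
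$$E[u\,\partial Q\mid g,\theta]=-2\int_g^\infty u\,\partial f\,da=2\int_g^\infty f\,du\ \ge\ 2E[1-c\mid g,\theta].$$
Therefore (2.3) is at most $0$ for every $\Sigma$. QED.

**Corollary 2.1.** The estimator $\hat\Sigma$ is minimax under either of the following conditions:

(a) for every $g$, $m$ is nonincreasing in $a$;

(b) for every $g$, $m$ is differentiable in $a$ and $\partial m\le c$.

**Proof.** For (a), use $c\ge0$. In case (b), $q=(a-m)/r$ is continuous in $a$, and hence so is $c$. The function in Theorem 2.1 then has derivative $\partial m-c\le0$ everywhere. QED.

## 3. Properties of $\mathcal C$.

In this section $\hat\Sigma^h$ is the estimator with weight (1.3).

**Theorem 3.1.** (monotonicity property). Let $h$ be differentiable. Then $\hat\Sigma^h$ is monotonic if and only if $h(x)/x^n$ is nonincreasing.

**Proof.** Write $\ell_1=ge^t$ and $\ell_2=ge^{-t}$ with $t>0$, and let $k=\frac12\log\{h(\ell_1)/h(\ell_2)\}$. Condition (2.1) becomes
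$$\tanh k<n\tanh t .$$
If $h(x)/x^n$ is nonincreasing, then $k\le nt$, and $\tanh nt<n\tanh t$ by the strict concavity of $\tanh$ on $[0,\infty)$. Conversely, divide the condition by $t$ and let $t\downarrow0$. This gives $gh'(g)/h(g)\le n$ for all $g>0$, so $h(x)/x^n$ is nonincreasing. QED.

For differentiable $h$, Perron's minimaxity conditions are stated in terms of
$$\Delta_{\mathcal C}=w(1-w)\Big(\frac{\ell_1h'(\ell_1)}{h(\ell_1)}+\frac{\ell_2h'(\ell_2)}{h(\ell_2)}\Big)-\frac{(1-w)\ell_1-w\ell_2}{\ell_1-\ell_2}.$$
By (2.2) the first term equals $r\,\partial w$, and so
$$\partial m=\frac{(1-w)\ell_1-w\ell_2}{r}-2r\,\partial w=-2\Delta_{\mathcal C}. \tag{3.1}$$

**Theorem 3.2.** If $h$ is differentiable and
$$\Delta_{\mathcal C}+\frac N4\log\Big(1+\frac{4w(1-w)}N\Big)\ge0\quad\text{for all }\ell_1>\ell_2>0,$$
then $\hat\Sigma^h$ is minimax.

**Proof.** By (3.1) and $4w(1-w)=1-q^2$, the hypothesis is $\partial m\le c$. Apply Corollary 2.1(b). QED.

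**Theorem 3.3.** The following are equivalent, and imply that $\hat\Sigma^h$ is minimax:

(i) $v(x)=h(x)/\sqrt x$ is nondecreasing;

(ii) for every $g$, $m$ is nonincreasing in $a$.

For differentiable $h$, they hold if and only if $\Delta_{\mathcal C}\ge0$ for all $\ell_1>\ell_2>0$.

**Proof.** Write $h_i=h(\ell_i)$. Since $m=(\ell_1h_2+\ell_2h_1)/(h_1+h_2)$, we have
$$(h_1+h_2)(g\pm m)=(\sqrt{\ell_1}\pm\sqrt{\ell_2})(\sqrt{\ell_2}\,h_1\pm\sqrt{\ell_1}\,h_2).$$
Taking the quotient,
$$\frac{g-m}{g+m}=\frac{\sqrt{\ell_1}-\sqrt{\ell_2}}{\sqrt{\ell_1}+\sqrt{\ell_2}}\cdot\frac{v(\ell_1)-v(\ell_2)}{v(\ell_1)+v(\ell_2)}. \tag{3.2}$$
As $a$ increases with $g$ fixed, $\ell_1$ increases and $\ell_2$ decreases. Under (i), both factors on the right are therefore nonnegative and nondecreasing in $a$. The left side is a strictly decreasing function of $m$, so (ii) follows.

Conversely, $m\to g$ as $a\downarrow g$, because $\ell_2\le m\le\ell_1$. So (ii) forces $m\le g$, and (3.2) gives $v(\ell_1)\ge v(\ell_2)$ for all $\ell_1>\ell_2$.

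The remaining assertions follow from Corollary 2.1(a) and (3.1). QED.

## 4. Properties of $\mathcal D$.

Now let $\hat\Sigma^h$ be the estimator with weight (1.4), and put $x=\ell_2/\ell_1$. Then $q=h(x)$, $m=a-rh(x)$ and $r/a=(1-x)/(1+x)$.

**Theorem 4.1.** (monotonicity property). The estimator $\hat\Sigma^h$ is monotonic if and only if $h(x)<n(1-x)/(1+x)$ on $(0,1)$.

**Proof.** This is (2.1). QED.

For differentiable $h$, Perron's function for this class is
$$\Delta_{\mathcal D}=h(x)\frac{1+x}{1-x}-1-2xh'(x).$$
By (2.2), $r\,\partial x=-2x$, and so
$$\partial m=1-\frac ar\,h(x)+2xh'(x)=-\Delta_{\mathcal D}. \tag{4.1}$$

**Theorem 4.2.** If $h$ is differentiable and
$$2\Delta_{\mathcal D}+N\log\Big(1+\frac{1-h^2(x)}N\Big)\ge0\quad\text{for all }x\in(0,1),$$
then $\hat\Sigma^h$ is minimax.

**Proof.** By (4.1), the hypothesis is $\partial m\le c$. Apply Corollary 2.1(b). QED.

Perron's Theorem 3.2 has $1$ in place of the factor $N$ before the logarithm. Since the logarithm is nonnegative, his hypothesis implies the one above.

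**Theorem 4.3.** Define $v$ on $(0,1)$ by
$$h(x)=\frac{1-\sqrt x}{1+\sqrt x}+v(x)\frac{\sqrt x}{1-x}.$$
If $v$ is nonincreasing, then $\hat\Sigma^h$ is minimax. For differentiable $h$, $v$ is nonincreasing if and only if $\Delta_{\mathcal D}\ge0$ on $(0,1)$.

**Proof.** From $r=\ell_1(1-x)/2$ and $g=\ell_1\sqrt x$ we get $rh(x)=a-g+gv(x)/2$, that is,
$$m=g\,\{1-v(x)/2\}.$$
As $a$ increases from $g$ to $\infty$, $x$ decreases from $1$ to $0$. Hence $m$ is nonincreasing in $a$ exactly when $v$ is nonincreasing. Apply Corollary 2.1(a) and (4.1). QED.
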